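# Symmetric Exclusion on a Cycle Can Require Exponentially Large Exact Probabilistic Generating Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bläser (ICML 2023) constructed strongly Rayleigh distributions that have no probabilistic generating circuits of polynomial description size, unless the polynomial time hierarchy collapses. We prove unconditional exponential lower bounds for a classical strongly Rayleigh family, the laws of the symmetric exclusion process. The bounds concern exact representation, allow arbitrary real constants, and hold at every positive algebraic time. For infinitely many $n$, the process on the $n$-cycle with unit rates, started from a suitable interval plus two further particles, needs circuits of size $2^{\Omega(n)}$. On every connected graph with $n\ge3$ nodes, for almost all positive integer rates, the process with $1\le k\le n/2$ particles needs $\binom nk-k$ constants, while the full table has $\binom nk$ entries. The main step is a 2-adic analysis of the Bethe equations.

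## 1. Introduction

A probabilistic generating circuit (PGC) stores a distribution as an arithmetic circuit for its generating polynomial. Zhang et al. (2021) introduced this model and showed that it supports efficient marginal inference. They gave small PGCs for determinantal point processes and spanning tree distributions. Both are strongly Rayleigh (SR), and they asked whether all SR distributions have small PGCs.

Bläser (2023) gave a conditional negative answer. His distribution is built for the purpose, his lower bound is superpolynomial, and it charges for the bits of the constants. We ask how far these features can be improved.

When Borcea et al. (2009) introduced SR distributions, they had two main families of examples: determinantal measures and the laws of symmetric exclusion processes. The first family has small PGCs. We show that the second can be essentially as hard as any distribution.

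### 1.1. Our work

Our main result, Theorem 9.1, concerns the cycle with $n=1001\cdot5^m$ nodes and all rates equal to one. For some start configuration consisting of an interval and two further particles, every PGC for the law at time $1$, or at any other positive algebraic time, has size $2^{\Omega(n)}$. The same bound holds for a fully explicit SR distribution on $2n$ variables, the two-time law of the stationary process. No complexity assumption is needed, and the bound is optimal up to the constant in the exponent.

Behind this is a statement about the generator of the process, which is also the Hamiltonian of the Heisenberg ring. For these $n$, it has $2^{\Omega(n)}$ eigenvalues that are linearly independent over $\mathbb Q$ (Theorem 7.2).

If the rates may vary, we get a nearly exact answer (Theorem 9.2). On every connected graph with $n\ge 3$ nodes, including the path, and for a set of positive integer rates of density one, a PGC for the law of $k\le n/2$ particles at a positive algebraic time saves at most $k$ constants over the full table.

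Like Bläser's theorem, these results concern exact representation. The hard laws have transcendental probabilities. The lower bound for the cycle carries over to sufficiently fine discretizations, which are SR and have rational probabilities (Corollary 9.3), but we do not bound how fine they must be.

### 1.2. Previous work

Borcea et al. (2009) note that the SR distributions form a set of full dimension. So a dimension count already shows that some of them need large circuits. It says nothing about a given process with few parameters.

Bounding the number of constants by a transcendence degree is classical, see Bürgisser et al. (1997, Chapter 5). The closest work to ours is that of Jia & Wolf (2022). They combine this method with the Lindemann–Weierstrass theorem to bound the exact complexity of quantum states, and they relate Gibbs states to the rational span of a spectrum. Our Lemma 4.2 is the same observation for Markov chains. In their explicit Hamiltonians, the independent eigenvalues are put in by design. Our task is to find them in a prescribed integer matrix.

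The Galois theory of the Heisenberg ring has been studied for small $n$ by Milewski et al. (2014) and by Bellwood & Munro (2026), who also make conjectures for general $n$. We know of no earlier superpolynomial lower bound on the dimension of the rational span of its spectrum.

We use that the ring becomes a free fermion system modulo 2. Our special pair of Bethe roots is a 2-adic analogue of the exact strings of Fabricius & McCoy (2001). For variable rates, we compute monodromy by degeneration, following the strategy of Vakil (2006) and Brooks et al. (2012) for Schubert problems.

### 1.3. Organisation of the paper

Sections 2 and 3 define the circuits and the distributions. Section 4 reduces circuit lower bounds to the independence of eigenvalues. Sections 5–7 treat the cycle, and Section 8 treats variable rates, with one proof deferred to Appendix A. Section 9 contains the circuit lower bounds.

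## 2. Probabilistic generating circuits

The generating polynomial of a distribution $\mu$ on the subsets of a finite set is $g_\mu=\sum_Y\mu(Y)z^Y$, where $z^Y=\prod_{v\in Y}z_v$.

**Definition 2.1.** A PGC is a directed acyclic graph without parallel edges. Its leaves carry variables or real constants. Its other nodes compute products or weighted sums, with real constants as weights. It represents $\mu$ if its output is $g_\mu$. Its size is its number of nodes.

A PGC of size $s$ has at most $s^2$ constants. Let $\operatorname{td}(\mu)$ be the transcendence degree over $\mathbb Q$ of the field generated by the probabilities of $\mu$.

**Lemma 2.2.** *Every PGC for $\mu$ has at least $\operatorname{td}(\mu)$ constants. If $s^2<\operatorname{td}(\mu)$, then $\mu$ has a neighbourhood in which no distribution has a PGC of size at most $s$.*

*Proof.* The probabilities are polynomials over $\mathbb Q$ in the constants, which gives the first claim. Apart from the values of the constants, there are finitely many circuits of size at most $s$. So the distributions they represent lie in an algebraic set defined over $\mathbb Q$ of dimension at most $s^2$. This set is closed and does not contain $\mu$. □

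## 3. Strongly Rayleigh distributions and exclusion processes

A distribution is SR if its generating polynomial has no zero all of whose coordinates have positive imaginary part.

Let $G=(V,E)$ be a graph with rates $c_e>0$. A configuration is a set $X\subseteq V$ of occupied nodes. Let $\tau_e$ exchange the contents of the two ends of $e$.

**Definition 3.1.** The symmetric exclusion process applies each $\tau_e$ at rate $c_e$. Started from $X$, its law at time $t$ is
$$\mu_{X,t}=e^{-tL}\delta_X,\qquad L=\sum_{e\in E}c_e(1-\tau_e).$$

Note that $L$ is a symmetric matrix.

**Theorem 3.2** (Borcea et al., 2009, Sections 4.4 and 5)**.** *If $\mu$ is SR, then so are $(1-p)\mu+p\tau_e\mu$ for $0\le p\le1$ and $e^{-tL}\mu$ for $t\ge0$.*

In particular, $\mu_{X,t}$ is SR.

**Example 3.3.** Choose $X$ uniformly at random, and record the nodes that are empty at time $0$ and those that are occupied at time $t$. This *two-time law* $\nu_t$ has the generating polynomial
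$$2^{-|V|}\sum_Xw^{V\setminus X}g_{\mu_{X,t}}(z).$$
It is SR, since it arises from $\prod_v(w_v+z_v)/2$ by running the process on the $z$-variables.

## 4. Constants and eigenvalues

In this section the rates are rational.

**Definition 4.1.** Let $m_X\in\mathbb Q[T]$ be the monic polynomial of least degree with $m_X(L)\delta_X=0$. Its roots are the eigenvalues *visible* from $X$. The dimension of their $\mathbb Q$-span is denoted by $\operatorname{rk}(X)$.

This dimension is the same in every algebraically closed field of characteristic zero, so we may compute it 2-adically. If $L\psi=\lambda\psi$ and $\psi(X)\neq0$, then $\lambda$ is visible from $X$, because $0=\psi^Tm_X(L)\delta_X=m_X(\lambda)\psi(X)$.

**Lemma 4.2.** *For every algebraic $t>0$, and for all but countably many real $t>0$, we have $\operatorname{td}(\mu_{X,t})\ge\operatorname{rk}(X)$.*

*Proof.* We have $\mu_{X,t}=\sum_\lambda e^{-t\lambda}v_\lambda$, where $\lambda$ runs over the visible eigenvalues and the $v_\lambda$ are linearly independent vectors with algebraic entries. So each $e^{-t\lambda}$ is a linear combination of the probabilities with algebraic coefficients.

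Choose $\operatorname{rk}(X)$ visible eigenvalues that are independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem (Baker, 1975, Chapter 1), the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. This settles algebraic $t$.

For the second claim, a nonzero rational polynomial in the chosen $e^{-t\lambda}$ is a nonzero analytic function of $t$. There are countably many such functions, and each has countably many zeros. □

## 5. Bethe roots and admissible sets

In Sections 5–7, $G$ is the cycle on $1,\dots,n$ with unit rates. Put
$$z(x)=\frac{x+1}{x},\qquad \sigma(x)=\frac{x+1}{x-1}=1+\frac2{x-1}.$$

**Theorem 5.1** (Bethe, 1931)**.** *Let $k\le n/2$. Let $r_1,\dots,r_k$ lie in a field of characteristic zero, with $r_i\notin\{0,-1\}$ and $r_i-r_j\notin\{0,\pm1\}$ for $i\ne j$. Assume that $z(r_i)^n=\prod_{j\ne i}\sigma(r_i-r_j)$ for all $i$. Then*
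$$\psi(x_1<\dots<x_k)=\sum_{\pi\in \mathfrak S_k}\ \prod_{i<j}\frac{r_{\pi(i)}-r_{\pi(j)}+1}{r_{\pi(i)}-r_{\pi(j)}}\ \prod_i z(r_{\pi(i)})^{x_i}\tag{1}$$
*satisfies $L\psi=\lambda\psi$ with $\lambda=-\sum_i1/(r_i^2+r_i)$.*

The theorem does not promise that $\psi\ne0$, so we will have to check this. Our plan is to find eigenvalues in exponentially many different quadratic extensions of one 2-adic field.

Let $n=1001\cdot5^m$ with $m\ge2$, and let $g=5^{m-1}$. Let $\mathbb F$ be the field with $2^{12g}$ elements. The orders of $2$ modulo $7,11,13,5^m$ are $3,10,12,4g$. Hence $\mathbb F$ contains all $n$th roots of unity.

Let $K$ be the unramified extension of $\mathbb Q_2$ with residue field $\mathbb F$, and let $\mathcal O$ be its ring of integers. It contains the $n$th roots of unity and a primitive cube root of unity $\omega$. We work in $\mathcal O[[y]]$. Congruences are modulo 2 unless another modulus is given. Put
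$$r=\omega+y,\qquad u=r^2+r\equiv1+y+y^2,\qquad d_0=\frac1{z(r)^n-1}.$$
Since $z(\omega)\equiv\omega$ and $3\nmid n$, both $d_0$ and $d_0+1$ are units.

Let $Z$ contain one element of each pair $\{\zeta,\zeta^{-1}\}$ of $n$th roots of unity other than $1$. For $\zeta\in Z$ put
$$\rho_\zeta=\frac1{\zeta-1},\quad u_\zeta=\rho_\zeta^2+\rho_\zeta,\quad a_\zeta=\frac1{r-\rho_\zeta},\quad b_\zeta=\frac1{r-\rho_\zeta-1},\quad q_\zeta=a_\zeta+b_\zeta .$$
We have $z(\rho_\zeta)=\zeta$ and $z(\rho_\zeta+1)\equiv\zeta^{-1}$. So $0,1,\omega,\omega+1$ and all the $\rho_\zeta,\rho_\zeta+1$ have distinct residues. This makes the denominators that we reduce modulo powers of 2 below units. Moreover,
$$1/u_\zeta\equiv\zeta+\zeta^{-1},\qquad q_\zeta\equiv a_\zeta b_\zeta\equiv\frac1{u+u_\zeta}.$$
Taking the logarithmic derivative of $\prod_{\zeta\in Z}(r+\rho_\zeta)(r+\rho_\zeta+1)\equiv(r+1)^n+r^n$ gives
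$$\sum_{\zeta\in Z}q_\zeta\equiv\frac{r+d_0}{u}.\tag{2}$$

Let $S_0$ be $Z$ without its three seventh roots of unity.

**Definition 5.2.** A set $S\subseteq S_0$ is *admissible* if the nine sums
$$\sum_{\zeta\in S}a_\zeta(0)^i,\quad\sum_{\zeta\in S}b_\zeta(0)^i\quad(1\le i\le4),\qquad\sum_{\zeta\in S}1/u_\zeta$$
are congruent to the corresponding sums for $S_0$. Here $(0)$ denotes evaluation at $y=0$. Let $\varepsilon(S)\in\mathbb F$ be the second elementary symmetric function of the $2|S|$ residues of $a_\zeta(0),b_\zeta(0)$, $\zeta\in S$.

We will see that, among admissible sets, $\varepsilon(S)$ controls the quadratic extension that we obtain.

## 6. Admissible sets give quadratic extensions

Fix an admissible set $S$. Sums and products over $\zeta$ and $\eta$ now range over $S$. We look for $|S|+2$ Bethe roots: one root $r_\zeta\equiv\rho_\zeta$ for each $\zeta$, and a special pair $r$ and $r'=r-1-2d$. Since $\sigma(r-r')=(d+1)/d$ and $\sigma(-x)=1/\sigma(x)$, the Bethe equations become
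$$z(r_\zeta)^n=\sigma(r_\zeta-r)\,\sigma(r_\zeta-r')\prod_{\eta\ne\zeta}\sigma(r_\zeta-r_\eta),\tag{3}$$
$$d\,z(r)^n=(d+1)\prod_\zeta\sigma(r-r_\zeta),\tag{4}$$
$$\bigl(z(r)z(r')\bigr)^n=\prod_\zeta\sigma(r-r_\zeta)\,\sigma(r'-r_\zeta).\tag{5}$$

**Lemma 6.1.** *Equations (3) and (4) have a solution $r_\zeta=\rho_\zeta+2e_\zeta$, $d=d_0+2d_1$ in $\mathcal O[[y]]$. It satisfies*
$$e_\zeta\equiv u_\zeta(q_\zeta+\gamma_\zeta),\qquad d_1\equiv d_0(d_0+1)\sum_\zeta b_\zeta,\qquad\text{where }\gamma_\zeta=\sum_{\eta\ne\zeta}\frac1{\rho_\zeta+\rho_\eta+1}.$$

*Proof.* Modulo 2, the equations read $z(r_\zeta)^n=1$ and $d\,z(r)^n=d+1$. They are solved by $\rho_\zeta$ and $d_0$, and their Jacobian there is diagonal with unit entries. Hensel's lemma gives the solution.

Modulo 4, the two sides of (3) are $1+2e_\zeta/u_\zeta$ and $1+2(q_\zeta+\gamma_\zeta)$. The product in (4) is $1+2\sum b_\zeta$ modulo 4, and solving for $d$ gives $d_1$. □

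We substitute this solution into (5). Let $\Phi_S\in\mathcal O[[y]]$ be half of the left side minus half of the right side. It remains to solve $\Phi_S(y)=0$.

**Lemma 6.2.** *There are $\alpha_0,\beta_0\in\mathbb F$, independent of $S$, with the following property. Define $\xi\in\mathbb F$ by $\xi^2=\varepsilon(S)+\varepsilon(S_0)$. Then $\Phi_S$ is a unit times $y^2+2\beta y+2\alpha$, where $\alpha,\beta\in\mathcal O$ and*
$$\alpha\equiv\alpha_0+\xi+\xi^2,\qquad\beta\equiv\beta_0+\xi^2.$$

*Proof.* We call a quantity *fixed* if it is the same for all admissible sets.

*Step 1: expansion modulo 4.* We have $z(r)z(r')=1+2\kappa$ with $\kappa=(r-d)/(rr')$. Let $\kappa_0$ be this expression with $d_0$ in place of $d$. Then $\kappa\equiv\kappa_0+2d_1/u\pmod4$. The right side of (5) is the product of the $2|S|$ factors $1+2\theta$, where, modulo 4, $\theta$ runs over
$$\frac1{r-r_\zeta-1}\equiv b_\zeta+2e_\zeta b_\zeta^2,\qquad\frac1{r'-r_\zeta-1}\equiv a_\zeta+2(e_\zeta+1+d_0)a_\zeta^2.$$
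Let $P$ and $Q$ be the first and second elementary symmetric functions of all the $a_\zeta,b_\zeta$. Expanding both sides of (5) modulo 8 gives
$$\Phi_S\equiv T_0+2T_1-P-2Q\pmod4,\tag{6}$$
where $T_0=n\kappa_0+2\binom n2\kappa_0^2$ is fixed and
$$T_1=d_1/u+(1+d_0)\sum a_\zeta^2+\sum e_\zeta q_\zeta^2 .$$

*Step 2: $T_1$ is fixed modulo $(2,y^2)$.* We use the congruences
$$u_\zeta q_\zeta^2\equiv q_\zeta+uq_\zeta^2,\qquad q_\zeta+q_\eta\equiv(\rho_\zeta+\rho_\eta)(\rho_\zeta+\rho_\eta+1)q_\zeta q_\eta .$$
Together with $P=\sum q_\zeta$, they give
$$\begin{aligned}\sum u_\zeta q_\zeta^2\gamma_\zeta&\equiv\sum_{\{\zeta,\eta\}}(\rho_\zeta+\rho_\eta)q_\zeta q_\eta(1+uq_\zeta+uq_\eta)\\&\equiv(P+uP^2)\sum\rho_\zeta q_\zeta+(1+uP)\sum\rho_\zeta q_\zeta^2 .\end{aligned}$$
The rest of $\sum e_\zeta q_\zeta^2$ is $\sum u_\zeta q_\zeta^3\equiv\sum(q_\zeta^2+uq_\zeta^3)$.

Regard $q,q^2,q^3,\rho q,\rho q^2$ as rational functions of $\rho$ in characteristic 2. Each vanishes at infinity and has poles only at $r$ and $r+1$, of order at most 3. By partial fractions, $T_1$ is therefore congruent to a polynomial, with fixed coefficients, in the sums $\sum a_\zeta^i$ and $\sum b_\zeta^i$ for $1\le i\le3$. Modulo $y^2$ we have $a_\zeta^i=a_\zeta(0)^i-iy\,a_\zeta(0)^{i+1}$, and likewise for $b_\zeta$. So these sums are fixed modulo $(2,y^2)$.

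*Step 3: the first two coefficients of $P$ and $Q$.* Let $x$ run over the $2|S|$ numbers $a_\zeta(0),b_\zeta(0)$, and put $p_i=\sum x^i$. Then $p_1,\dots,p_4$ are fixed modulo 2, so $p_1^2$ is fixed modulo 4. We have
$$P=p_1-p_2y+p_3y^2-p_4y^3+\cdots,\qquad Q\equiv\varepsilon(S)+(p_1p_2+p_3)y\pmod{(2,y^2)},$$
and $p_2\equiv p_1^2+2\varepsilon(S)\pmod4$.

To find $p_1$ modulo 4, let $\varphi$ be the Frobenius automorphism of $K$. For $\rho=\rho_\zeta$,
$$\varphi(\rho)=\frac1{\zeta^2-1}=\frac{\rho^2}{1+2\rho}\equiv\rho^2+2\rho^3\pmod4.$$
Write $x=1/(c-\rho)$ with $c\in\{\omega,\omega-1\}$. Then
$$\varphi(x)-x^2\equiv2x^4\Bigl(\frac{c^2-\varphi(c)}2+c\rho+\rho^2+\rho^3\Bigr)\pmod4.$$
Since $\rho=c-1/x$, the right side is twice a linear combination of $x,x^2,x^3,x^4$ whose coefficients depend only on $c$. Summing over $x$ shows that $\varphi(p_1)-p_2$ is fixed modulo 4.

Now pass from $S_0$ to $S$. Modulo 4, both $p_2$ and $\varphi(p_1)$ change by $2\xi^2$, so $p_1$ changes by $2\xi$. By (6), the constant coefficient of $\Phi$ changes by $2(\xi+\xi^2)$ and the linear coefficient by $2\xi^2$.

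*Step 4: factoring.* By (2) and (6), $\Phi_S\equiv\kappa_0+P\equiv\sum_{\zeta\in Z\setminus S}q_\zeta$. Since $P$ is fixed modulo $(2,y^4)$, we may compute this series modulo $(2,y^4)$ with $S=S_0$. For the seventh roots of unity, the residues of the $u_\zeta$ are the roots of $T^3+T+1$. Hence
$$\Phi_S\equiv\frac{u^2+1}{u^3+u+1}\equiv y^2\pmod{(2,y^4)}.\tag{7}$$
Weierstrass preparation gives $\Phi_S=U\cdot(y^2+2\beta y+2\alpha)$ with $U\equiv1\pmod{(2,y^2)}$. So the first two coefficients of $\Phi_S$ are $2\alpha$ and $2\beta$ modulo 4, and Step 3 finishes the proof. □

Call $S$ *good* if $\alpha$ and $\beta$ are units. In this case, put $D_S=1-2\alpha/\beta^2$, and let $w(S)\in\mathbb F\setminus\{0\}$ be the residue of $\alpha/\beta^2$.

A square in $\mathcal O$ that is $1$ modulo 2 is $1$ modulo 4. So $D_S$ is not a square, and *good sets with different values $w(S)$ give different square classes $D_S$*.

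The zeros $y_\pm=-\beta\pm\beta\sqrt{D_S}$ of $\Phi_S$ lie in the maximal ideal $\mathfrak m$ of $K(\sqrt{D_S})$, where our power series converge. At $y_\pm$, the roots $r,r',r_\zeta$ satisfy all the hypotheses of Theorem 5.1. In particular, $r-r'=1+2d\notin\{0,\pm1\}$, since $d$ and $d+1$ are units. Let $\lambda_S$ and $\psi_S$ be the resulting $\lambda$ and $\psi$ at $y_+$.

**Lemma 6.3.** *If $S$ is good, then $\lambda_S\in K(\sqrt{D_S})\setminus K$.*

*Proof.* Consider $\lambda$ as a power series in $y$. Modulo 4, we have $r'^2+r'\equiv u+2(r+d_0)$ and $r_\zeta^2+r_\zeta\equiv u_\zeta+2e_\zeta$. The $\gamma_\zeta$ do not depend on $y$. So $\lambda=\lambda_0+2\Lambda(y)$ with $\lambda_0\in\mathcal O$ and
$$\Lambda\equiv\frac1u+\frac{r+d_0}{u^2}+\sum\frac{q_\zeta}{u_\zeta}\equiv\frac1u\Bigl(1+\sum\frac1{u_\zeta}+\Phi_S\Bigr).$$
Here we used $q_\zeta/u_\zeta\equiv(1/u_\zeta+q_\zeta)/u$.

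By admissibility, $\sum1/u_\zeta$ is congruent to the sum of all $n$th roots of unity that are not seventh roots of unity, which is $0$. By (7), $\Lambda\equiv1+y\pmod{(2,y^2)}$. Thus $\Lambda(y_+)-\Lambda(y_-)$ is $y_+-y_-$ times a unit, and $\lambda_S$ differs from its conjugate over $K$. □

**Lemma 6.4.** *If $S$ is good and $s=|S|$, then $\lambda_S$ is visible from $\{1,\dots,s\}\cup\{x,x'\}$ for some $s<x<x'\le n$.*

*Proof.* In (1), each pair of roots other than $\{r,r'\}$ contributes a unit whose residue does not depend on $\pi$. The special pair contributes $2(d+1)/(1+2d)$ if $r$ comes first, and $2d/(1+2d)$ otherwise. Modulo $\mathfrak m$, the numbers $z(r),z(r'),z(r_\zeta)$ become $\omega,\omega^{-1},\zeta$.

Permanents equal determinants in characteristic 2. Hence the residue of $\psi_S/2$ is a nonzero multiple of the coordinate vector of
$$\Omega\wedge\bigwedge_\zeta v_\zeta,\qquad v_\zeta=(\zeta^x)_{1\le x\le n}\in\mathbb F^n.$$
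Here the bivector $\Omega$ is given by the alternating matrix with off-diagonal entries $h(|x-x'|)$, where $h(j)=(d+1)\omega^{-j}+d\omega^j$.

We have $h(0)=1$ and $h(j-1)+h(j)+h(j+1)=0$. So for $1<x<n$, the rows $x-1,x,x+1$ of $\Omega$ sum to $\mathbf e_{x-1}+\mathbf e_{x+1}$, where the $\mathbf e_i$ are the unit vectors. Thus $\Omega$ has rank at least $n-2$.

The first $s$ coordinates of the $v_\zeta$ form an invertible Vandermonde matrix. We can therefore write $\Omega=\Omega'+\sum v_\zeta\wedge v'_\zeta$, with $\Omega'$ supported on the coordinates above $s$. The last sum has rank at most $2s\le n-7$, so some entry $\Omega'(x,x')$ is nonzero. The coordinate of the wedge product at $\{1,\dots,s,x,x'\}$ is this entry times the Vandermonde determinant. So $\psi_S$ does not vanish there. □

## 7. Counting quadratic extensions

**Lemma 7.1.** *On admissible sets, $\varepsilon$ takes at least $e^{g/10}/2003$ values.*

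*Proof.* Let $Z'\subseteq S_0$ consist of the elements whose order is divisible by $5^m$. Then $|Z'|=2n/5=2002g$. In this proof, $q_\zeta$ denotes the residue of $q_\zeta(0)$, which is $(\zeta^2+1)/(\zeta^2+\zeta+1)$. It determines the pair $\{\zeta,\zeta^{-1}\}$.

Each $\zeta\in Z'$ generates $\mathbb F$ over $\mathbb F_{2^{12}}$. This extension has odd degree $g$, and $\zeta$ is at most quadratic over $\mathbb F_2(q_\zeta)$. So $q_\zeta$ generates the extension, too. Hence the $q_\zeta^2$ with $\zeta\in Z'$ form $2002$ orbits of size $g$ under its cyclic Galois group.

A generator of this group acts with order $g$ on the $\mathbb F_2$-span of each orbit. The $g$th cyclotomic polynomial is irreducible over $\mathbb F_2$, since 2 is a primitive root modulo every power of 5. Therefore each orbit contains $4g/5$ linearly independent elements.

Choose $c\in\mathbb F$ uniformly, and let $\operatorname{Tr}$ be the trace to $\mathbb F_2$. For the independent elements of one orbit, the bits $\operatorname{Tr}(cq_\zeta^2)$ are independent and uniform. By Hoeffding's inequality, fewer than $g/5$ of them are ones with probability at most $e^{-g/10}$. So, except with probability $2002e^{-g/10}$,
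$$\#\{\zeta\in Z':\operatorname{Tr}(cq_\zeta^2)=1\}\ge400g.\tag{8}$$

The admissible sets that contain $S_0\setminus Z'$ form a nonempty affine subspace $\mathcal A\subseteq\mathbb F_2^{Z'}$ of codimension at most $9\cdot12g=108g$. The function
$$\varepsilon(S)=\sum_{\zeta\in S}q_\zeta+\sum_{\{\zeta,\eta\}\subseteq S}q_\zeta q_\eta$$
is quadratic in the indicator vector of $S$. The direction space of $\mathcal A$ satisfies $\sum q_\zeta x_\zeta=0$. On this space, the associated bilinear form is therefore
$$\sum_{\zeta\ne\eta}q_\zeta q_\eta x_\zeta x'_\eta=\sum_\zeta q_\zeta^2x_\zeta x'_\zeta.$$

If (8) holds, the bilinear form of $\operatorname{Tr}(c\,\varepsilon)$ has rank at least $400g-2\cdot108g=184g$ on the direction space. A quadratic function over $\mathbb F_2$ whose bilinear form has rank $R$ has bias at most $2^{-R/2}$. So for every $v\in\mathbb F$, Fourier inversion gives
$$\Pr_{S\in\mathcal A}[\varepsilon(S)=v]\le\mathbb E_c\Bigl|\mathbb E_{S}(-1)^{\operatorname{Tr}(c\,\varepsilon(S))}\Bigr|\le2002e^{-g/10}+2^{-92g}\le2003e^{-g/10}.\qquad\square$$

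**Theorem 7.2.** *On the cycle with $n=1001\cdot5^m$ nodes and unit rates, some configuration $X=\{1,\dots,s\}\cup\{x,x'\}$ has $\operatorname{rk}(X)=2^{\Omega(n)}$.*

*Proof.* By Lemma 7.1, $\xi$ takes $2^{\Omega(n)}$ values, as $g=n/5005$. By Lemma 6.2, at most three of them belong to sets that are not good. For the others,
$$w(S)=\frac{\alpha_0+\xi+\xi^2}{(\beta_0+\xi^2)^2},$$
and each value of $w$ comes from at most four values of $\xi$. So there are $2^{\Omega(n)}$ good sets whose $D_S$ lie in distinct nontrivial square classes of $K$.

The number $1$ and these $\sqrt{D_S}$ are linearly independent over $K$, because the Galois group acts on them by distinct characters. By Lemma 6.3, the $\lambda_S$ are linearly independent over $K$, and hence over $\mathbb Q$. By Lemma 6.4, each is visible from one of at most $n^3$ configurations. One of these configurations sees at least a fraction $n^{-3}$ of them. □

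## 8. Variable rates

Now let $G$ be any connected graph with $n\ge3$ nodes. We recall some standard facts on representations of the symmetric group (Sagan, 2001).

Identify the functions on $k$-subsets with the space $M_k$ of homogeneous multilinear polynomials of degree $k$. Let $V_j$ be the kernel of $\partial=\sum_v\partial/\partial z_v$ on $M_j$. It has dimension $\binom nj-\binom n{j-1}$ for $0\le j\le n/2$ and is zero otherwise. For $k\le n/2$, we have $M_k\cong V_0\oplus\dots\oplus V_k$ as rational representations of $\mathfrak S_n$. The restriction of a nonzero $V_j$ to $\mathfrak S_{n-1}$ is $V'_j\oplus V'_{j-1}$, where the prime refers to $n-1$ variables.

Treat the rates $c=(c_e)$ as indeterminates. Let $\chi_j$ be the characteristic polynomial of $L$ on $V_j$, and let $R_j$ be its set of roots. Let $\Gamma$ be the Galois group of $\prod_j\chi_j$ over $\mathbb C(c)$. It acts on the space $U_j$ of rational vectors indexed by $R_j$ with sum zero.

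**Theorem 8.1.** *Each $\chi_j$ has distinct roots. For $1\le j\le n/2$, the group $\Gamma$ is 2-transitive on $R_j$. The representations $U_j$, which are thus nontrivial and absolutely irreducible, are pairwise nonisomorphic.*

Appendix A contains the proof.

**Corollary 8.2.** *As $B\to\infty$, a fraction $1-o(1)$ of the rates $c\in\{1,\dots,B\}^E$ satisfy $\operatorname{rk}(X)\ge\binom nk-k$ for every configuration $X$ with $1\le k=|X|\le n/2$.*

*Proof.* We use Hilbert's irreducibility theorem in its density form (Cohen, 1981). For a fraction $1-o(1)$ of the integer points, the specialized $\chi_j$ have distinct roots, and the Galois group of their product over $\mathbb Q$ equals the one over $\mathbb Q(c)$. That group contains $\Gamma$. Fix such a point.

The monomial $z^X$ generates $M_k$ under $\mathfrak S_n$, so it has a nonzero component in each of $V_1,\dots,V_k$. Since each $\chi_j$ is irreducible, all roots of $\chi_1,\dots,\chi_k$ are visible from $X$.

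Let $\mathbf 1$ be the all-ones vector on $R_1$. Consider the equivariant map $(x_\lambda)\mapsto\sum x_\lambda\lambda$ on $\mathbb Q\mathbf 1\oplus U_1\oplus\dots\oplus U_k$. It is nonzero on $\mathbf 1$ because $L$ has positive trace on $V_1$. It is nonzero on each $U_j$ because the roots are distinct. The summands are irreducible and pairwise nonisomorphic, so the map is injective. Its domain has dimension $\binom nk-k$. □

## 9. Circuit lower bounds

**Theorem 9.1.** *Consider the exclusion process with unit rates on the cycle with $n=1001\cdot5^m$ nodes. There is a configuration $X=\{1,\dots,s\}\cup\{x,x'\}$ such that, for every algebraic $t>0$, every PGC representing the SR distribution $\mu_{X,t}$ has size $2^{\Omega(n)}$. The same bound holds for the two-time law $\nu_t$.*

*Proof.* Theorem 7.2 and Lemma 4.2 give $\operatorname{td}(\mu_{X,t})=2^{\Omega(n)}$. Up to the factor $2^{-n}$, the probabilities of $\mu_{X,t}$ occur among those of $\nu_t$. Now apply Lemma 2.2. □

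**Theorem 9.2.** *Let $G$ be a connected graph with $n\ge3$ nodes. For a set of positive integer rates of density one, every $X$ with $1\le k=|X|\le n/2$, and every algebraic $t>0$, the least number of constants in a PGC representing $\mu_{X,t}$ lies between $\binom nk-k$ and $\binom nk$.*

*Proof.* The lower bound follows from Corollary 8.2 and Lemmas 4.2 and 2.2. For the upper bound, write the generating polynomial as a weighted sum of monomials. □

By Lemma 4.2, both theorems also hold for all but countably many real $t>0$.

**Corollary 9.3.** *Let $n$ and $X$ be as in Theorem 9.1. Starting from $X$, sweep $T$ times through the edges of the cycle, applying each $\tau_e$ independently with probability $1/T$. The resulting distribution is SR and has rational probabilities. If $T$ is sufficiently large in terms of $n$, it needs PGCs of size $2^{\Omega(n)}$.*

*Proof.* The distribution is SR by Theorem 3.2. By the Lie product formula, it converges to $\mu_{X,1}$ as $T\to\infty$. Apply the second part of Lemma 2.2. □

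*Remark 9.4.* Extending Theorem 9.1 to approximations with polynomially many correct bits would separate $\mathsf{VP}$ from $\mathsf{VNP}$. Up to time $1$, the process makes a Poisson number, with mean $n$, of uniformly random swaps. Conditioning on at most $O(n+b)$ swaps changes the law by at most $2^{-b}$. For polynomially bounded $b$, the conditioned generating polynomial is in $\mathsf{VNP}$ by Valiant's criterion (Bürgisser, 2000).

## References

Baker, A. *Transcendental Number Theory.* Cambridge University Press, 1975.

Bellwood, O. R. and Munro, W. J. Algebraic structure of finite-size Bethe solutions in the Heisenberg chain. arXiv:2605.05589, 2026.

Bethe, H. Zur Theorie der Metalle I. *Z. Phys.*, 71:205–226, 1931.

Bläser, M. Not all strongly Rayleigh distributions have small probabilistic generating circuits. In *ICML*, PMLR 202, 2023.

Borcea, J., Brändén, P., and Liggett, T. M. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567, 2009.

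Brooks, C. J., Martín del Campo, A., and Sottile, F. Galois groups of Schubert problems of lines are at least alternating. arXiv:1207.4280, 2012.

Bürgisser, P. *Completeness and Reduction in Algebraic Complexity Theory.* Springer, 2000.

Bürgisser, P., Clausen, M., and Shokrollahi, M. A. *Algebraic Complexity Theory.* Springer, 1997.

Cohen, S. D. The distribution of Galois groups and Hilbert's irreducibility theorem. *Proc. London Math. Soc.*, 43:227–250, 1981.

Fabricius, K. and McCoy, B. M. Bethe's equation is incomplete for the XXZ model at roots of unity. *J. Stat. Phys.*, 103:647–678, 2001.

Jia, Y. and Wolf, M. M. Hay from the haystack: explicit examples of exponential quantum circuit complexity. arXiv:2205.06977, 2022.

Milewski, J., Banaszak, G., Lulek, T., Labuz, M., and Stagraczynski, R. Galois actions on the eigenproblem of the Heisenberg heptagon. arXiv:1406.5330, 2014.

Sagan, B. E. *The Symmetric Group.* Springer, second edition, 2001.

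Vakil, R. Schubert induction. *Ann. of Math.*, 164:489–512, 2006.

Zhang, H., Juba, B., and Van den Broeck, G. Probabilistic generating circuits. In *ICML*, PMLR 139, 2021.

## A. Omitted proofs

*Proof (of Theorem 8.1).* We view $\Gamma$ as the monodromy group of the roots, over the set of complex rates at which each $\chi_j$ has distinct roots. Suppose that setting some rates to zero keeps the roots of each $\chi_j$ generically distinct. Then the group of the specialized family is a subgroup of $\Gamma$, since we may use loops inside that subspace. So it suffices to treat trees, and we use induction on $n$.

For $n=3$, we have $\chi_1=T^2-2(c_1+c_2)T+3c_1c_2$, whose discriminant is not a square. Whenever the theorem holds, the $\chi_j$ are irreducible and distinct, hence coprime. They are also coprime for $n=2$, where the eigenvalues are $0$ and $2c_1$.

Let $n\ge4$. Choose leaves $p,q$, attached to nodes $u,v$ with rates $x,y$, respectively. We allow $u=v$. One prime refers to the tree without $q$, and two primes refer to the tree without $p$ and $q$.

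*Removing one leaf.* At $y=0$ we have $\chi_j=\chi'_j\chi'_{j-1}$. So $\chi_j$ has distinct roots, and $\Gamma$ contains $\Gamma'$ acting on $R_j=R'_j\sqcup R'_{j-1}$.

If $j=n/2$, then $R'_j$ is empty, $U_j$ restricts to $U'_{j-1}$, and 2-transitivity is inherited. If $1\le j<n/2$, then $U_j$ restricts to $\mathbb Q\oplus U'_j\oplus U'_{j-1}$, where $U'_0=0$. All these restrictions are pairwise nonisomorphic.

It remains to prove 2-transitivity for $1\le j<n/2$. By induction, $\Gamma'$ is transitive on the ordered pairs of distinct points within each part. It is also transitive on $R'_j\times R'_{j-1}$, since the two permutation representations share only the trivial constituent.

It now suffices to find an element of $\Gamma$ that exchanges a point of $R'_j$ with a point of $R'_{j-1}$ and fixes a third point $\delta\in R_j$. Indeed, $\Gamma$ is then transitive, and all pairs $(\delta,\delta')$ with $\delta'\neq\delta$ lie in one orbit.

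*Removing two leaves.* Fix real, algebraically independent rates on the tree without $p$ and $q$. At $x=y=0$ we have $\chi_j=\chi''_j(\chi''_{j-1})^2\chi''_{j-2}$. There is at least one simple root, and it stays holomorphic for small $x,y$. This will be $\delta$.

A double root splits into the roots of a quadratic polynomial with holomorphic coefficients. At a base point $(x_0,0)$ with $x_0$ small and generic, one of them lies in $R'_j$ and the other in $R'_{j-1}$. We show that the discriminant $\Delta(x,y)$ of this quadratic is not the square of a holomorphic function near the origin. Then some small loop exchanges the two roots, as required.

Make the monomials orthonormal, and let $\partial^*$ be the adjoint of $\partial$ on the remaining $n-2$ variables. We use the following fact: if $f$ has degree $i$ in $N$ variables and $\partial f=0$, then $\partial\partial^*f=(N-2i)f$.

Let $h\in V''_{j-1}$ be a real unit eigenvector for the double root, and put $\ell=n-2j\ge1$. The eigenspace in $V_j$ is the plane
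$$F=\alpha z_ph+\beta z_qh+\gamma\,\partial^*h,\qquad\alpha+\beta+\ell\gamma=0,$$
on which $\|F\|^2=\alpha^2+\beta^2+\ell\gamma^2$.

Write $h=h_0+z_uh_1$ with $h_0,h_1$ free of $z_u$, and put $\theta_u=\|h_1\|^2$. Let $\partial_1$ and $\partial_1^*$ be the operators that omit $z_u$. From $\partial h=0$ we get $\partial_1h_0=-h_1$ and $\partial_1h_1=0$. Hence $\langle h_0,\partial_1^*h_1\rangle=-\theta_u$ and $\|\partial_1^*h_1\|^2=(\ell+1)\theta_u$. Therefore
$$\begin{aligned}\langle F,(1-\tau_{up})F\rangle&=\|(\alpha-\gamma)h_0-\gamma\,\partial_1^*h_1-\beta z_qh_1\|^2\\&=(1-2\theta_u)(\alpha-\gamma)^2+\theta_u\|F\|^2 .\end{aligned}$$
For the edge $vq$, the same formula holds with $\theta_v$ and $\beta-\gamma$.

We claim that $\theta_u\ne1/2$. The $\theta_w$ sum to $j-1$ over the remaining nodes $w$. By symmetry, the average of $\theta_u$ over an orthonormal eigenbasis of $V''_{j-1}$ is thus $(j-1)/(n-2)<1/2$. The averaged values are conjugate over the field generated by the rates, because $\chi''_{j-1}$ is irreducible. So none of them equals $1/2$. Likewise $\theta_v\neq1/2$.

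On our plane, the functionals $\alpha-\gamma$ and $\beta-\gamma$ are represented by the vectors $(1,0,-1/\ell)$ and $(0,1,-1/\ell)$. These have squared norm $1+1/\ell$ and inner product $1/\ell$. Put $\tilde x=(1-2\theta_u)x$ and $\tilde y=(1-2\theta_v)y$. By first-order perturbation theory, the quadratic part of $\Delta$ is the discriminant of the perturbation compressed to the plane, namely
$$(1+1/\ell)^2(\tilde x-\tilde y)^2+4\tilde x\tilde y/\ell^2 .$$
This form is nondegenerate, since $0<1/\ell<1+1/\ell$. So it is not the square of a linear form, and $\Delta$ is not a square. □
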